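# A Short Proof of the Quadratic Convergence of the Tapia–Zhang Basis Indicator

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note concerns the indicator that Tapia and Zhang introduced for identifying an optimal basis in interior point methods. Their main theorem says that if $x^k$ converges to a nondegenerate vertex $x^*$, then the indicator $q^k$ satisfies $\|q^k-\mathrm{sign}(x^*)\|=O(\|x^k-x^*\|^2)$. We prove this from two elementary facts: the trace of an orthogonal projection is its rank, and an orthogonal projection does not increase length. No derivatives, determinants or perturbation theorems are used. The proof consists of one explicit inequality. Substitution into the same inequality also gives their dual, primal-dual and primal degenerate theorems, under their nondegeneracy, ratio and rank assumptions.

## 1 Introduction

We consider the linear program

$$\text{minimize } c^Tx \quad\text{subject to}\quad Ax=b,\quad x\ge 0, \tag{1.1}$$

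where $A\in\mathbf R^{m\times n}$ has rank $m<n$, together with its dual

$$\text{maximize } b^Ty \quad\text{subject to}\quad A^Ty+z=c,\quad z\ge 0. \tag{1.2}$$

An interior point method can be stopped early if an optimal basis can be read from its iterates. For this purpose Tapia and Zhang [7] studied the diagonal $q$ of the matrix $DA^T(AD^2A^T)^{-1}AD$, where $D$ is the diagonal scaling used by the method. They credit Ye and Todd [8] with an earlier use of this diagonal. The main theorem of [7] states that, for the primal scaling, $q$ approaches the 0–1 pattern of a nondegenerate limiting vertex, with an error at most of the order of the squared error in the iterate.

The proof in [7] finds the limit of the projection, calculates the first and second derivatives of $q$, and applies Taylor's theorem. Other routes are available, and we know of three.

* Tapia and Zhang remark that the Jacobian vanishes because each $q_i$ is extremal at the limit. For the primal theorem this can replace their calculation. One must still establish smoothness, evaluate $q$ at the limit, and use the first-order optimality condition and Taylor's theorem. The dual and primal-dual scalings diverge and need further arguments.
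* The $q_i$ are the leverage scores of $DA^T$. Holodnak, Ipsen and Wentworth [5, Theorems 2.2 and 2.4] give perturbation bounds whose first-order term vanishes at scores equal to 0 or 1. This route rests on principal angles and a subspace perturbation estimate.
* The Cauchy–Binet formula, used for least squares by Ben-Tal and Teboulle [2] among others, expresses $q$ as an average of the incidence vectors of all bases, weighted by squared determinants (see Holmes [4, (3.2)]). One can then compare the weight of the limiting basis with all the others.

The proof given here needs none of this machinery. Because the $q_i$ sum to $m$, the total error in the basic components equals the total error in the nonbasic ones. So only the nonbasic components have to be estimated, and each of these is the squared length of the projection of an explicit short vector. Convergence and its rate are obtained together.

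Both ingredients are standard. The trace identity for leverage scores and their minimum-norm characterization, which underlies our second step, appear for example in Cohen *et al.* [3, (3) and Lemma 2]. The scaled tableau in our bound is also familiar from layered least squares methods, where it occurs as a lifting operator [1, Section 6.2]. Our contribution is only to combine these facts into a proof of the theorems of [7], which we have not seen done elsewhere. No result from the works cited above is assumed below.

Section 2 defines the indicator and proves the inequality. Section 3 applies it to primal, dual and primal-dual algorithms, and Section 4 to degenerate vertices. Section 5 contains concluding remarks. The theorems are numbered as in [7].

## 2 Definition and Basic Property of the Indicator

For $d\in\mathbf R^n$ and $D=\mathrm{diag}(d)$, let

$$H(d)=DA^T(AD^2A^T)^+AD,\qquad q_i(d)=H_{ii}(d),\quad i=1,\dots,n. \tag{2.1}$$

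The vector $q(d)$ is the *indicator*. In every case considered below $AD$ has rank $m$, so the generalized inverse is an ordinary inverse and $H(d)$ is an orthogonal projection of rank $m$.

We write $a_i$ for the columns of $A$, $e_i$ for the coordinate vectors, and $\|\cdot\|$ for the Euclidean norm, so that $\|\cdot\|\le\|\cdot\|_1$. A *basis* is a set $B$ of $m$ indices whose columns are linearly independent. Its complement is $N$ and its incidence vector is $\mathbf 1_B$. The tableau entries $w_{ij}$, which depend only on $A$ and $B$, are defined by

$$a_j=\sum_{i\in B}w_{ij}a_i,\qquad j\in N.$$

**Lemma 2.1** *Let $B$ be a basis, and let $d\in\mathbf R^n$ have $d_i\ne0$ for all $i\in B$. Then*

$$\|q(d)-\mathbf 1_B\|_1\;=\;2\sum_{j\in N}q_j(d)\;\le\;2\sum_{i\in B}\sum_{j\in N}w_{ij}^2\,\frac{d_j^2}{d_i^2}. \tag{2.2}$$

**Proof:** The columns $d_ia_i$, $i\in B$, of $AD$ are independent, so $H=H(d)$ is an orthogonal projection of rank $m$. Hence $q_i=\|He_i\|^2\in[0,1]$ and $\sum_i q_i=\mathrm{tr}\,H=m=|B|$. Therefore

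$$\sum_{i\in B}(1-q_i)=\sum_{j\in N}q_j, \tag{2.3}$$

which gives the equality in (2.2).

For $j\in N$, put $u=\sum_{i\in B}(w_{ij}d_j/d_i)\,e_i$. Then $ADu=d_ja_j=ADe_j$, so $Hu=He_j$ by (2.1). Thus $q_j=\|Hu\|^2\le\|u\|^2$. Summing over $j\in N$ gives the inequality. $\square$

## 3 Applications to Interior Point Algorithms

A vertex $x^*$ of (1.1) is nondegenerate when $\{i:x_i^*>0\}$ is a basis. A vertex of (1.2) with slack vector $z^*$ is nondegenerate when $\{i:z_i^*=0\}$ is a basis. The iterates below need not be feasible.

### Primal Algorithms

Here $d=x$, and we obtain the main theorem.

**Theorem 3.1** *Suppose that $x^k\in\mathbf R^n$ tends to a nondegenerate vertex $x^*$ of (1.1), and put $q^k=q(x^k)$. Then $q^k\to q^*=\mathrm{sign}(x^*)$, and*

$$\|q^k-q^*\|=O(\|x^k-x^*\|^2).$$

**Proof:** Let $B$ be the support of $x^*$, so that $q^*=\mathbf 1_B$, and take $d=x^k$ in (2.2). For large $k$, the denominators $(x_i^k)^2$, $i\in B$, are bounded away from zero. The numerators satisfy $(x_j^k)^2=(x_j^k-x_j^*)^2\le\|x^k-x^*\|^2$ for $j\in N$. $\square$

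For this theorem alone, even the vector $u$ can be dispensed with. With $X=\mathrm{diag}(x)$ and $x$ near $x^*$, the equality in (2.2) and the definition (2.1) give

$$\|q(x)-\mathrm{sign}(x^*)\|_1=2\sum_{j\in N}(x_j-x_j^*)^2\;a_j^T(AX^2A^T)^{-1}a_j .$$

The inverse is bounded near $x^*$ because $AX^2A^T$ is nonsingular at $x^*$, and the theorem follows. The inequality in (2.2) has the advantage that it also handles the unbounded scalings that come next.

### Dual Algorithms

Here $d_i=1/z_i$.

**Theorem 3.2** *Suppose that $z^k\in\mathbf R^n$ has no zero component and tends to the slack vector $z^*$ of a nondegenerate vertex of (1.2). Put $d_i^k=1/z_i^k$, $q^k=q(d^k)$ and $B=\{i:z_i^*=0\}$. Then $q^k\to q^*=\mathbf 1_B$, and*

$$\|q^k-q^*\|=O(\|z^k-z^*\|^2).$$

**Proof:** The ratios in (2.2) are now $(z_i^k)^2/(z_j^k)^2$, with $i\in B$ and $j\in N$. For large $k$ the denominators are bounded away from zero, and $(z_i^k)^2=(z_i^k-z_i^*)^2\le\|z^k-z^*\|^2$. $\square$

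### Primal-Dual Algorithms

Here $d_i=\sqrt{x_i/z_i}$. Theorem 3.3 of [7] asserts convergence when $x_j^k/z_j^k$ is bounded above and away from zero for each $j$ with $x_j^*=z_j^*=0$. We need only the upper bound, and we also obtain a rate.

**Theorem 3.3** *Suppose that $x^k>0$ and $z^k>0$ tend to an optimal solution $x^*$ of (1.1) and an optimal slack vector $z^*$ of (1.2), respectively. Assume that*

*(i) $x^*$ is a nondegenerate vertex;*

*(ii) $x_j^k/z_j^k$ is bounded above for each $j$ with $x_j^*=z_j^*=0$.*

*Put $d_i^k=\sqrt{x_i^k/z_i^k}$ and $q^k=q(d^k)$. Then $q^k\to q^*=\mathrm{sign}(x^*)$, a vector with $m$ ones and $n-m$ zeros, and*

$$\|q^k-q^*\|=O(\|z^k-z^*\|).$$

*If in addition $x^*+z^*>0$, then $\|q^k-q^*\|=O(\|x^k-x^*\|\,\|z^k-z^*\|)$.*

**Proof:** Let $B$ be the support of $x^*$. The ratios in (2.2) are

$$\frac{z_i^k}{x_i^k}\cdot\frac{x_j^k}{z_j^k},\qquad i\in B,\ j\in N.$$

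We have $x_i^*>0$, and so $z_i^*=0$ by complementarity. Hence the first factor is $O(\|z^k-z^*\|)$. The second factor is $O(\|x^k-x^*\|)$ if $z_j^*>0$, and is bounded by (ii) otherwise. When $x^*+z^*>0$, the latter case does not occur. $\square$

### Basis Identification Criterion

The test proposed in [7] asks whether every $q_i$ lies below $\epsilon$ or above $1-\epsilon$. Let $0<\epsilon\le 1/2$, and suppose that the double sum in (2.2) is less than $\epsilon$. Then so are both sides of (2.3). The test is therefore passed, and $\{i:q_i>1-\epsilon\}$ is exactly $B$. In each of the three theorems above, this happens for all large $k$.

## 4 Extension to Degenerate Vertices

At a degenerate vertex, Tapia and Zhang form the indicator from a suitable subset of the rows of $A$.

**Theorem 4.1** *Suppose that $x^k\in\mathbf R^n$ tends to a vertex $x^*$ of (1.1) with $r<m$ nonzero components. Let $A_r$ consist of $r$ rows of $A$ such that $A_r\,\mathrm{diag}(x^*)$ has rank $r$, and let $\tilde q$ be the indicator (2.1) formed from $A_r$. Then $\tilde q(x^k)\to\mathrm{sign}(x^*)$, and*

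$$\|\tilde q(x^k)-\mathrm{sign}(x^*)\|=O(\|x^k-x^*\|^2).$$

**Proof:** If $r=0$, both vectors are zero. Otherwise the rank condition says that the support of $x^*$ is a basis for $A_r$. Thus $x^*$ is a nondegenerate vertex of $\{x\ge0:A_rx=A_rx^*\}$, and Theorem 3.1 applies with $A_r$ in place of $A$. $\square$

## 5 Concluding Remarks

All four convergence theorems of [7] follow from (2.2). That inequality involves $d$ only through the ratios $d_j/d_i$ of nonbasic to basic components. This is why the divergent dual and primal-dual scalings need no separate treatment.

The short argument loses neither the exponent nor the constant. Take $A=(1\;\;1)$, $b=1$, $x^*=(1,0)^T$ and $x=(1-t,\,t)^T$ with $0<t<1$. The left and right sides of (2.2) are

$$\frac{2t^2}{(1-t)^2+t^2}\qquad\text{and}\qquad\frac{2t^2}{(1-t)^2},$$

and their ratio tends to 1 as $t\to0$. Since $\|x-x^*\|^2=2t^2$, neither the factor 2 in (2.2) nor the exponent 2 in Theorem 3.1 can be improved.

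The practical limitations noted in [7] remain. We have not addressed problems that are both primal and dual degenerate, or the cost of computing the indicator for sparse matrices.
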